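# Sharp minimax rates for imbalanced classification with arbitrary class-wise noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on imbalanced data are usually corrected by reweighting or undersampling. Their distribution-free guarantees depend on the *total* error of the best hypothesis. We determine the minimax excess balanced error over classes of VC dimension $d$, given $m$ minority and $n\ge m$ majority examples, when the reference hypothesis has error $\alpha$ on the minority class and $\beta$ on the majority class. Our upper and lower bounds match up to universal constants in all five parameters. The leading term is governed by the *smaller* of $\alpha$ and $\beta$, and the larger enters only through a logarithm. In particular, if the reference hypothesis makes no majority errors, an excess error of order $d/m$ is attainable with enough majority data, however noisy the minority class is. For halfspaces, every rule that returns a halfspace, with any choice of weights, is limited to order $\sqrt{d/m}$. We also find the factor lost by undersampling.

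## 1 Introduction

In medical screening, fraud detection and many other tasks, one class supplies almost all the training data, yet errors on the two classes matter equally. The standard remedies give the rare class larger weights or margins [1, 15], or discard most of the common class [6].

Noise in such tasks is often as lopsided as the sample sizes. A good rule may almost never raise a false alarm and still miss a constant fraction of the rare cases, because those cases follow no pattern that the hypothesis class can express. First-order bounds in agnostic learning [9] do not register this asymmetry. They depend on the sum of the two error rates, so they give the slow rate $\sqrt{d/m}$ as soon as either class is noisy.

Two questions therefore arise. How many minority examples are needed, as a function of the noise in each class? When does a surplus of majority examples help? Aghbalou, Portier and Sabourin [1] study the required minority sample size through upper bounds for reweighted empirical risk minimization (ERM). Chatterji, Haque and Hashimoto [6] prove that the surplus does not help for Lipschitz densities, and leave open whether other structure allows better algorithms. To our knowledge, the minimax rate for VC classes under class-wise noise has not been determined.

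**Our contributions:** We answer both questions with matching upper and lower bounds (Theorem 1 and Proposition 1). When neither error rate is very small, the minimax rate is
$$\sqrt{\frac{d}{m}\,\min\{\alpha,\beta\}\,\log\frac{e\max\{\alpha,\beta\}}{\min\{\alpha,\beta\}}}\,.$$
The full formula also covers the low-noise regime, where the imbalance ratio appears (Table 2). No reweighted linear classifier attains this rate (Proposition 2). Undersampling loses an explicit factor, which can be unbounded only when the majority class is nearly clean and the minority class is not (Corollary 1).

The proof has two main ingredients. The first is a short list of predictors, one of which is correct almost wherever the reference hypothesis is correct. Its complexity depends on the number of noisy examples, and not otherwise on the sample size. The second is a pair of cost-sensitive rules that place the multiplicative part of the estimation error on a single class.

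**Organization of paper:** Section 1.1 compares our results with earlier work. Section 2 gives the model and the results, Section 3 proves the upper bound, and Section 4 concludes. The appendices prove the lemmas and the lower bounds.

### 1.1 Related work

For imbalanced data, [1] obtains an excess risk of order $\sqrt{d/m}$, up to logarithms, for balanced ERM, and faster rates under a Bernstein condition. We assume no such condition. Resampling is analyzed as transfer learning in [20], and random classification noise is studied in [4]. Reference hypotheses with a constrained error on one class appear in reliable learning [13] and in Neyman–Pearson classification [14]. Those models also constrain the learner's error on that class, whereas we measure its balanced error.

The closest results are first-order bounds for agnostic learning. The rate $\sqrt{dL^*/N}+d/N$, for best error $L^*$ and sample size $N$, is attained in [9] up to a polylogarithmic factor in the second term. It is attained in [2] with a constant factor multiplying $L^*$ and, as we understand it, in [18] with neither loss. We recover this rate when $\alpha\asymp\beta$, and claim no novelty there. Our rate is never larger, up to constants, and can be quadratically smaller (Table 1).

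We borrow several techniques:

- The one-inclusion graph is from [10]. Running a learner on every labeling of a sample is from [12].
- Isolating a region whose mass is comparable to the best error is an idea of [9]. We construct the region differently, using specialist experts [8].
- Our second ERM step resembles star aggregation [3] and its analogue with abstention [5].
- Predicting after giving the test point a hypothetical label appears in [7]. Logarithmic tradeoffs between the two types of online mistakes appear in [11].
- Our lower bound uses sparse hypotheses in the manner of [17].

### 1.2 Notation

We identify a classifier with the set on which it equals $1$. Logarithms are natural, and $[t]=\{1,\dots,t\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $C,c>0$ denote such constants. We make the usual measurability assumptions of VC theory.

**Table 1: Bounds on the excess balanced error**

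| | General bound | At $\alpha=1/4,\ \beta=0,\ n\ge m^2$ |
|---|---|---|
| Balanced ERM [1] | $\tilde O(\sqrt{d/m})$ | $\tilde O(\sqrt{d/m})$ |
| Undersampling with first-order bounds [9, 18] | $O(\sqrt{d(\alpha+\beta)/m}+d/m)$ | $O(\sqrt{d/m})$ |
| **This paper** | $\Theta(\varepsilon_\star)$, see Eq. (2) | $\Theta(d/m)$ |

## 2 Our characterization of the excess balanced error

**Data distribution.** The minority class has label $1$ and distribution $P_1$. The majority class has label $0$ and distribution $P_0$. Both are arbitrary distributions on a domain $\mathcal X$, and they may overlap. A classifier $f$ has class-wise errors
$$R_1(f)=P_1(f=0),\qquad R_0(f)=P_0(f=1).$$
Its balanced error is $R(f)=R_1(f)+R_0(f)$.

**Training dataset.** The learner receives $m$ independent draws from $P_1$ and, independently, $n$ draws from $P_0$.

**Assumptions on data.** We fix a hypothesis class $\mathcal H$ and noise levels $\alpha,\beta\in[0,1]$. Nothing is assumed about where the noise lies.

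**Assumption 1.** (A) $\mathrm{VC}(\mathcal H)\le d$ and $1\le d\le m\le n$. (B) The reference hypothesis $h\in\mathcal H$ satisfies $R_1(h)\le\alpha$ and $R_0(h)\le\beta$.

**Estimators.** A learner knows $\mathcal H,\alpha,\beta$ and outputs a classifier $\hat f$. It may be randomized, and $\hat f$ need not belong to $\mathcal H$. If a rule specifies a probability of predicting $1$ at each point, we obtain a classifier by comparing these probabilities with one uniform random variable.

**Generalization error.** We study the minimax excess error
$$\mathcal E_{\mathcal H}=\inf_{\hat f}\ \sup_{P_1,P_0,h}\ \big(\mathbb E R(\hat f)-R(h)\big),$$
where the supremum is over triples satisfying Assumption 1(B).

### 2.1 Minimax results

Write $\ell=\min\{\alpha,\beta\}$ and $u=\max\{\alpha,\beta\}$. Define the *noise asymmetry* and the *usable imbalance* by
$$\Lambda=\log\Big(e+\frac{u}{\ell+d/m}\Big),\qquad \rho=\min\Big\{\frac nm,\ 1+\frac{d\Lambda}{m\beta}\Big\},\tag{1}$$
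with $\rho=n/m$ if $\beta=0$. The rate is
$$\varepsilon_\star=\sqrt{\frac{d\,\ell\,\Lambda}{m}}+\frac dm+\frac{d\Lambda}{m\log(e\rho)}.\tag{2}$$

**Theorem 1.** *Under Assumption 1, every class $\mathcal H$ satisfies $\mathcal E_{\mathcal H}\le C\varepsilon_\star$.*

Every term of (2), including each logarithm, is necessary.

**Proposition 1.** *For all $1\le d\le m\le n$ and $\alpha,\beta\in[0,1]$, some class of VC dimension at most $d$ satisfies $\mathcal E_{\mathcal H}\ge c\,\varepsilon_\star$. For $d\ge5$, the halfspaces of $\mathbb R^{d-1}$ are such a class. Both statements remain true if $h$ must minimize $R$ over all classifiers.*

The next result covers weighted ERM, cost-sensitive support vector machines, and weighted least squares with or without a ridge penalty.

**Proposition 2.** *Let $\mathcal H$ be the halfspaces of $\mathbb R^{d-1}$, with $d\ge3$, $\alpha\ge d/m$ and $\beta=0$. For every $n$, every learner that outputs a halfspace has worst-case excess error at least $c\sqrt{d\alpha/m}$.*

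Table 2 lists some special cases. Its last two rows show that the two classes play different roles at low noise. Extra majority data remove the entire cost of minority noise, but do not reduce the cost of majority noise.

**Table 2: The minimax rate, up to universal constants**

| Noise | $n=m$ | $n\ge m^2$ |
|---|---|---|
| $\alpha\asymp\beta$ | $\sqrt{d\alpha/m}+d/m$ | same |
| $\ell\ge d\Lambda/m$ | $\sqrt{d\ell\log(eu/\ell)/m}$ | same |
| $\alpha=0$ | $(d/m)\log(e+\beta m/d)$ | same |
| $\beta=0$ | $(d/m)\log(e+\alpha m/d)$ | $d/m$ |

We record one simplification. If $\beta<d\Lambda/m$, then (1) gives $\beta\le 2d\Lambda/(m\rho)$. The first term of (2) is then at most $(d\Lambda/m)\sqrt{2/\rho}$, and is absorbed by the third. Thus
$$\beta<\frac{d\Lambda}{m}\quad\Longrightarrow\quad\beta\le\frac{2d\Lambda}{m\rho}\quad\text{and}\quad\varepsilon_\star\asymp\frac dm\Big(1+\frac{\Lambda}{\log(e\rho)}\Big).\tag{3}$$
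Otherwise $\rho\le2$. Comparing (2) with its value at $n=m$ in these two cases gives the cost of undersampling.

**Corollary 1.** *Keeping only $m$ randomly chosen majority examples increases the minimax rate over classes of VC dimension $d$ by a factor of order $\min\{\Lambda,\log(e\rho)\}$.*

## 3 Proof of Theorem 1

The proof has four steps. Step 1 passes to Poisson samples and supplies a learner that is accurate up to a constant factor. Step 2 uses it to build the list of predictors. Step 3 treats the case $\rho>2$, and Step 4 treats $\rho\le2$.

**Step 1.** A Poisson sample with finite intensity $\nu$ consists of a Poisson number of independent draws from the normalization of $\nu$, with mean equal to the total mass of $\nu$. Restricting, thinning, relabeling and merging independent Poisson samples produces Poisson samples. We use the Mecke formula [19, Theorem 4.1]:
$$\mathbb E\sum_{z\in S}F(z,S-z)=\int\mathbb E F(z,S)\,d\nu(z).\tag{4}$$

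Fix a sampling ratio $r\in[1,n/m]$ and put $s=m/12$. On $\mathcal X\times\{0,1\}$ define
$$\mu=s\,(P_1\otimes\delta_1+rP_0\otimes\delta_0).$$
Write $L(f)=\mu(f\ne y)=sR_1(f)+srR_0(f)$. For $W\subseteq\mathcal X$, write $\mu(W)=\mu(x\in W)$ and $L_W(f)=\mu(f\ne y,\ x\in W)$. The learner knows
$$K=d+s(\alpha+r\beta)\ge d+L(h).$$

We give the learner six independent Poisson samples $S_1,\dots,S_6$ of intensity $\mu$. Generating them takes Poisson numbers of minority and majority examples, with means at most $m/2$ and $n/2$. By Chebyshev's inequality, the data run out with probability at most $4/m$. Since $R\le2$, this costs at most $8/m\lesssim\varepsilon_\star$, which we ignore from now on.

**Lemma 1.** *There is a rule $\mathcal A$ such that, for every finite measure $\nu$ on $\mathcal X\times\{0,1\}$, every $h\in\mathcal H$, and a Poisson sample $S$ of intensity $\nu$,*
$$\mathbb E\,\nu(\mathcal A(S)\ne y)\le96\,\big(d+\nu(h\ne y)\big).$$

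Set $g=\mathcal A(S_1)$, so that $\mathbb EL(g)\le96K$.

**Step 2.** A cover of $\mathcal H$ would have log-size of order $d\log(m/d)$, which is too large. However, we only need to reproduce $h$ where $h$ is correct. This is cheaper.

**Lemma 2.** *From $S_1,\dots,S_4$ and $K$, one can construct a finite list $\mathcal F$ of classifiers and a probability vector $\pi$ on it with the following property. Some $f^\circ\in\mathcal F$, depending on $h$, satisfies*
$$\mathbb E\,\mu(f^\circ\ne y,\ h=y)\lesssim d,\qquad\mathbb E\log\frac1{\pi(f^\circ)}\lesssim d\log\frac{eK}{d}.$$

The remaining lemmas are applied conditionally on everything constructed before them.

**Step 3.** The first cost-sensitive rule gives the test point the minority label before weighing the list.

**Lemma 3.** *Fix $\mathcal F$, $\pi$ and $r>1$. From $S_5$, one can construct $\hat f$ such that, for every $f\in\mathcal F$,*
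$$s\,\mathbb ER(\hat f)\le L(f)+\frac{2\log(1/\pi(f))}{\log r}.$$

Suppose that $\rho>2$, so that $\beta<d\Lambda/m$ and (3) applies. Choose $r=\sqrt\rho$. Lemma 2 gives
$$\mathbb EL(f^\circ)\le L(h)+Cd\le sR(h)+sr\beta+Cd.$$
By Lemmas 2 and 3,
$$\mathbb ER(\hat f)-R(h)\lesssim r\beta+\frac dm+\frac{d\log(eK/d)}{m\log\rho}.\tag{5}$$
By (3), $r\beta\le2d\Lambda/(m\sqrt\rho)\lesssim d\Lambda/(m\log(e\rho))$. Since $\ell\le\beta<d\Lambda/m$, we also have
$$\frac{um}{d}=\frac{u}{\ell+d/m}\Big(1+\frac{\ell m}d\Big)\le e^\Lambda(1+\Lambda).$$
Hence $K/d\le1+e^\Lambda(1+\Lambda)+2\Lambda$, and so $\log(eK/d)\lesssim\Lambda$. The right side of (5) is therefore $O(\varepsilon_\star)$.

**Step 4.** We now take $r=1$, so that $L=sR$, and prove
$$\mathbb ER(\hat f)-R(h)\lesssim\sqrt{\frac{d\ell\Lambda}m}+\frac{d\Lambda}m.\tag{6}$$
This is $O(\varepsilon_\star)$ when $\rho\le2$. With $r=1$ the two labels are symmetric. After exchanging them and complementing $\mathcal H$ if necessary, we may assume $\beta=\ell$.

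We first find a region of mass $O(K)$ outside which $g$ is already nearly as good as $f^\circ$.

**Lemma 4.** *Fix $g$, $\mathcal F$ and $\pi$. From $S_5$, one can construct a set $W\subseteq\mathcal X$ such that $\mathbb E\mu(W)\le5(L(g)+1)$ and, for every $f\in\mathcal F$,*
$$\mathbb E\big[L_{W^c}(g)-L_{W^c}(f)\big]\le3\log\frac2{\pi(f)}.$$

Inside $W$ we use the second cost-sensitive rule. Let $\hat\mu_j(V)$ count the points of $S_6$ that lie in $V\cap W$ and have label $j$. For a tilt $\gamma\in(0,1/6]$, define
$$h_1\in\arg\min_{h'\in\mathcal H}\ \hat\mu_1(\mathcal X\setminus h')+(1+3\gamma)\hat\mu_0(h'),\tag{7}$$
$$h_2\in\arg\max_{h'\in\mathcal H\cup\{\emptyset\}}\ \hat\mu_1(h'\setminus h_1)-2\hat\mu_0(h').\tag{8}$$
The estimation error of $h_1$ on the minority class is large only if $h_1$ misses much of what $h$ catches. In that case, adding $h_2$ recovers the loss.

**Lemma 5.** *Fix $W$ and $B>0$ with $B\ge\mu(h=1,\ y=0)$. Then*
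$$\mathbb EL_W(h_1\cup h_2)-L_W(h)\lesssim\gamma B+\frac d\gamma\log\Big(e+\frac{\mu(W)}B\Big).$$

Let $\hat f$ equal $g$ outside $W$ and $h_1\cup h_2$ on $W$. Then
$$L(\hat f)-L(h)\le\big[L_{W^c}(g)-L_{W^c}(f^\circ)\big]+\mu(f^\circ\ne y,\ h=y)+\big[L_W(h_1\cup h_2)-L_W(h)\big].$$
Take $B=d+s\ell$. We have $\mathbb E\mu(W)\lesssim K$ and $K/B\le1+u/(\ell+d/m)\le e^\Lambda$. Lemmas 2, 4 and 5, together with Jensen's inequality, give
$$\mathbb EL(\hat f)-L(h)\lesssim d\log\frac{eK}d+\gamma B+\frac{d\Lambda}\gamma .$$
The first term equals $d\log(eK/B)+d\log(B/d)$, which is $O(d\Lambda+\sqrt{dB})$. With $\gamma=\min\{1/6,\sqrt{d\Lambda/B}\}$, the whole bound is
$$O\big(\sqrt{dB\Lambda}+d\Lambda\big)=O\big(\sqrt{ds\ell\Lambda}+d\Lambda\big).$$
Dividing by $s$ proves (6), and with it the theorem. ∎

## 4 Conclusion

We determined the minimax excess balanced error for VC classes as a function of both sample sizes and both class-wise noise levels. Noise confined to one class costs only a logarithmic factor, provided the learner may leave the hypothesis class. When the noisy class is the minority, enough majority data remove that factor as well. Our bounds hold in expectation, and our learner uses $\alpha$ and $\beta$ and is not computationally efficient. The optimal dependence on the confidence level and the cost of not knowing the noise levels remain open.

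## Appendix A: Proofs of the main lemmas (Lemmas 2–5)

### A.1 Proof of Lemma 2

Let $T$ consist of the points of $S_2$ that $g$ misclassifies. Form $T'$ by keeping each point of $S_3$ with probability $d/K$ and relabeling it by $g$. The list is built in two stages.

1. For each labeling $\tau$ of $T$ realized by $\mathcal H$, run $\mathcal A$ on the union of $T'$ and $T$ relabeled by $\tau$. Call the output $f_\tau$, and put $V_\tau=\{f_\tau\ne g\}$.
2. For each labeling $\tau'$ of $S_4\cap V_\tau$ realized by $\mathcal H$, run $\mathcal A$ on $S_4\cap V_\tau$ relabeled by $\tau'$. Let $f_{\tau,\tau'}$ equal this output on $V_\tau$ and equal $g$ elsewhere.

The list $\mathcal F$ consists of all $f_{\tau,\tau'}$. The vector $\pi$ chooses $\tau$ uniformly and then $\tau'$ uniformly. From now on $\tau$ and $\tau'$ are the labelings induced by $h$, and $f^\circ=f_{\tau,\tau'}$.

Given $g$, the input in stage 1 is a Poisson sample. Its intensity $\nu$ satisfies, for every classifier $f$,
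$$\nu(f\ne y)=\mu(g\ne y,\ f\ne h)+\frac dK\,\mu(f\ne g).$$
Since $\mu(h\ne g)\le L(h)+L(g)$, we have $\mathbb E\,\nu(h\ne y)\le97d$. Lemma 1 then gives
$$\mathbb E\,\mu(g\ne y,\ f_\tau\ne h)\lesssim d,\qquad\mathbb E\,\mu(V_\tau)\lesssim K.\tag{9}$$
Given $V_\tau$, the input in stage 2 is a Poisson sample labeled by $h$. So Lemma 1 also gives
$$\mathbb E\,\mu(x\in V_\tau,\ f^\circ\ne h)\le96d.\tag{10}$$

Consider $(x,y)$ with $f^\circ(x)\ne y=h(x)$. If $x\in V_\tau$, it is counted in (10). Otherwise $f_\tau(x)=g(x)=f^\circ(x)$, and it is counted in (9). This proves the first claim.

By Sauer's lemma, $\mathcal H$ realizes at most $(e+eN/d)^d$ labelings of any $N\ge0$ points. Hence
$$\log\frac1{\pi(f^\circ)}\le d\log\Big(e+\frac{e|T|}d\Big)+d\log\Big(e+\frac{e|S_4\cap V_\tau|}d\Big).$$
Both sample sizes have expectation $O(K)$. Jensen's inequality and $K\ge d$ prove the second claim. ∎

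### A.2 Proof of Lemma 3

Put $\lambda=\frac12\log r$. For a sample $S$, let $e_S(f)$ be the number of errors of $f$ on $S$, and let
$$G_S(f)\propto\pi(f)\exp(-\lambda e_S(f))$$
be a distribution on $\mathcal F$. With $S=S_5$, predict $1$ at $x$ with probability $G_{S+(x,1)}\{f:f(x)=1\}$.

By (4), the minority error satisfies
$$s\,\mathbb ER_1(\hat f)=\mathbb E\sum_{(x,1)\in S}G_S\{f:f(x)=0\}.$$
Changing one label changes each unnormalized weight by a factor of at most $e^\lambda$. Therefore $G_{S+(x,1)}\le e^{2\lambda}G_{S+(x,0)}=r\,G_{S+(x,0)}$. Applying (4) again,
$$sr\,\mathbb ER_0(\hat f)\le r\,\mathbb E\sum_{(x,0)\in S}G_S\{f:f(x)=1\}.$$
Divide this by $r$ and add the previous identity to obtain $s\,\mathbb ER(\hat f)\le\mathbb E\sum_{f'}G_S(f')e_S(f')$.

The distribution $G_S$ minimizes $\sum_{f'}G(f')e_S(f')+\mathrm{KL}(G\|\pi)/\lambda$ over all $G$. Compare it with the point mass at $f$ and use $\mathrm{KL}\ge0$:
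$$\sum_{f'}G_S(f')e_S(f')\le e_S(f)+\frac{\log(1/\pi(f))}{\lambda}.$$
Since $\mathbb Ee_S(f)=L(f)$, the lemma follows. ∎

### A.3 Proof of Lemma 4

Give the points of $S_5$ independent uniform arrival times in $[0,1]$. We maintain weights $v_f$, initially $\pi(f)$, and a reserve $\Theta$, initially $1$. For the current state, define
$$U(x)=\sum_{f:\,f(x)\ne g(x)}v_f,\qquad a(x)=\min\{1,\Theta/U(x)\},$$
with $a(x)=1$ if $U(x)=0$. When $(x,y)$ arrives, set $\eta=1/2$ if $g(x)\ne y$, and $\eta=-1/4$ otherwise. Then update simultaneously
$$v_f\leftarrow v_f\,(1+\eta a(x))\quad\text{for all }f\text{ with }f(x)\ne g(x),\qquad\Theta\leftarrow\Theta-\eta\,a(x)U(x).$$
Since $aU=\min\{U,\Theta\}$, all quantities stay positive. The total $\Theta+\sum_fv_f$ remains $2$.

For $a\in[0,1]$ we have $\log(1+a/2)\ge a/3$ and $\log(1-a/4)\ge-a/3$. The final weight of $f$ is at most $2$, so
$$\sum_{\text{arrivals}}a(x)\big(\mathbf 1[g(x)\ne y]-\mathbf 1[f(x)\ne y]\big)\le3\log\frac2{\pi(f)}.\tag{11}$$

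Let $N_1$ count the arrivals with $g(x)\ne y$. Each multiplies $\Theta$ by at least $1/2$. Let $N_2$ count the arrivals with $g(x)=y$ and $a(x)<1$. Each multiplies $\Theta$ by $5/4$. No other arrival decreases $\Theta$. Thus $2^{-N_1}(5/4)^{N_2}\le2$, which gives $N_2\le4(N_1+1)$ and
$$\sum_{\text{arrivals}}(1-a(x))\le N_1+N_2\le5(N_1+1).\tag{12}$$

Let $a_t$ be the function $a$ just before time $t$. Draw $t$ and $\xi$ independently and uniformly from $[0,1]$, and put $W=\{x:a_t(x)<\xi\}$. Apply (4) to the time-stamped sample. The expectation of the left side of (11) is $\mathbb E[L_{W^c}(g)-L_{W^c}(f)]$, and that of (12) is $\mathbb E\mu(W)$. Finally, $\mathbb EN_1=L(g)$. ∎

### A.4 Proof of Lemma 5

Put $\mu_j(V)=\mu((V\cap W)\times\{j\})$. Define
$$Z=\sup\big(|\hat\mu_j(V)-\mu_j(V)|-\gamma\mu_j(V)\big)\ge0,$$
where the supremum is over $j\in\{0,1\}$ and $V=h'\setminus h''$ with $h',h''\in\mathcal H\cup\{\emptyset\}$. The following bound is proved in Appendix B.

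**Lemma 6.** *For every $B>0$, we have $\mathbb EZ\lesssim\gamma B+(d/\gamma)\log(e+\mu(W)/B)$.*

Write $A=\mu_1(h\setminus h_1)$, $A'=\mu_1(h_1\setminus h)$, $b=\mu_0(h)$ and $b_1=\mu_0(h_1)$. Comparing $h_1$ with $h$ in (7) gives
$$\hat\mu_1(h\setminus h_1)-\hat\mu_1(h_1\setminus h)+(1+3\gamma)\big(\hat\mu_0(h_1)-\hat\mu_0(h)\big)\le0.$$
By the definition of $Z$ and $\gamma\le1/6$,
$$(1-\gamma)A-(1+\gamma)A'+(1+3\gamma)\big((1-\gamma)b_1-(1+\gamma)b\big)\le5Z.$$
Divide by $1+\gamma$. Using $\frac{1-\gamma}{1+\gamma}\ge1-2\gamma$ and $(1+3\gamma)(1-\gamma)\ge1+\gamma$, we obtain
$$L_W(h_1)-L_W(h)=A-A'+b_1-b\le2\gamma A+3\gamma b+5Z.\tag{13}$$

Next put $G=\mu_1(h_2\setminus h_1)-\mu_0(h_2)$, so that $L_W(h_1\cup h_2)\le L_W(h_1)-G$. Let $J$ be the optimal value in (8). Since $2(1-\gamma)\ge1+\gamma$, we have $J\le(1+\gamma)G+3Z$.

The candidate $\emptyset$ shows that $J\ge0$. The candidate $h$ shows that $J\ge(1-\gamma)A-2(1+\gamma)b-3Z$. A convex combination of these two bounds gives
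$$J\ge3\gamma\big[(1-\gamma)A-2(1+\gamma)b-3Z\big].$$
As $\frac{1-\gamma}{1+\gamma}\ge\frac23$, it follows that $G\ge2\gamma A-6\gamma b-6Z$. Subtracting this from (13) cancels $A$:
$$L_W(h_1\cup h_2)-L_W(h)\le9\gamma b+11Z.$$
Now use $b\le B$ and Lemma 6. ∎

## Appendix B: Proofs of auxiliary lemmas (Lemmas 1 and 6)

### B.1 Proof of Lemma 1

We use the following result of [10]: a set $U\subseteq\{0,1\}^N$ spans at most $\mathrm{VC}(U)\,|U|$ edges of the Boolean cube.

Fix a sequence of $N$ points, and let $F\subseteq\{0,1\}^N$ be the set of its labelings by $\mathcal H$. Let $\Delta(v)$ be the Hamming distance from $v$ to $F$.

First, the set $\{v:\Delta(v)\le k\}$ has VC dimension at most $6(d+k)$. Indeed, suppose it shatters $D$ coordinates. Sauer's lemma and the inequality $\sum_{i\le j}\binom Di\le4^j(5/4)^D$ give $2^D\le4^{d+k}(25/16)^D$. Hence $D\le6(d+k)$.

Second, every nonempty $U\subseteq\{0,1\}^N$ has a vertex $v$ whose degree in $U$ is at most $48(d+\Delta(v)+1)$. To see this, let $U_j=\{v\in U:\Delta(v)=j\}$, and choose $k$ to maximize $2^{-k}|U_k|$. The set $U'=\bigcup_{j\le k+1}U_j$ has at most $4|U_k|$ vertices, and it contains every neighbor of $U_k$ in $U$. The degrees of the vertices in $U_k$ therefore sum to at most
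$$2\cdot6(d+k+1)\cdot4|U_k|,$$
which proves the claim.

Starting from the whole cube, repeatedly remove such a vertex and charge its remaining edges to it. Every edge is charged to one endpoint, and each $v$ receives at most $48(d+\Delta(v)+1)$ charges. Fix one such charging for every sequence of points.

Given $S$ and a test point $x$, the rule $\mathcal A$ lists all these points in uniformly random order. The two possible labels of $x$ determine an edge, and $\mathcal A$ predicts according to its uncharged endpoint. A leave-one-out error occurs only when this edge is charged to the true labeling. So the expected number of leave-one-out errors on any sample $S$ is at most $48(d+1+e_S(h))$, where $e_S(h)$ counts the errors of $h$. The lemma follows from (4). ∎

### B.2 Proof of Lemma 6

We use the following theorem of [16]. Let $\mathcal G$ have VC dimension at most $d'$, let $\zeta\in(0,1]$, $a\in(0,1)$ and $t>0$, and let $\hat D$ be the empirical measure of $N$ independent draws from $D$. If $Na^2\zeta\ge C(d'\log(e/\zeta)+t)$, then with probability at least $1-e^{-t}$,
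$$|\hat D(E)-D(E)|\le a\big(\zeta+\hat D(E)+D(E)\big)\quad\text{for all }E\in\mathcal G.$$

By Sauer's lemma, the sets $E=V\times\{j\}$ in the definition of $Z$ form a class of VC dimension $O(d)$. Assume that $w=\mu(W)>0$, since otherwise $Z=0$. Let $D$ be the normalized restriction of $\mu$ to $W$. Condition on the number $N$ of points of $S_6$ in $W$, and put
$$z=B+C'\gamma^{-2}\big(d\log(e+N/B)+t\big)$$
for a large constant $C'$. We claim that with probability at least $1-e^{-t}$,
$$N|\hat D(E)-D(E)|\le\tfrac\gamma2\big(z+ND(E)\big)\quad\text{for all }E.$$
If $N\ge z$, apply the theorem with $\zeta=z/N$ and $a=\gamma/8$, and use $\hat D\le D+|\hat D-D|$. If $\gamma z/2<N<z$, apply it with $\zeta=1$ and $a=\gamma z/(8N)$. If $N\le\gamma z/2$, the claim is trivial.

On this event,
$$|N\hat D(E)-wD(E)|-\gamma wD(E)\le\frac{\gamma z}2+\Big(2|N-w|-\frac{\gamma w}2\Big)D(E)\le\frac{\gamma z}2+\frac{2(N-w)^2}{\gamma w}.$$
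Integrate over $t$ and then average over $N$. Since $\mathbb EN=\mathrm{Var}\,N=w$, Jensen's inequality gives the stated bound. ∎

## Appendix C: Proof of Proposition 1

The domain consists of a grid $\{x_{ij}:i\in[d],\ j\in[t]\}$ and two further points $z_1,z_0$. A uniformly random $\sigma\in[t]^d$ *marks* the point $x_{i\sigma_i}$ in each row. Under $(P_1,P_0)$, each marked point has masses $(p^*,q^*)$ and each other grid point has masses $(p,q)$. The rest of $P_1$ lies on $z_1$, and the rest of $P_0$ lies on $z_0$.

We always choose $p^*-q^*$ and $p-q$ with opposite signs. Then $h_\sigma=\{x:P_1(x)>P_0(x)\}$ gives one label to the marked points and the other label to the rest of the grid. The class $\{h_\sigma\}$ has VC dimension at most $d$, because no two points of one row are shattered. For every $f$,
$$R(f)-R(h_\sigma)=\sum_x|P_1(x)-P_0(x)|\,\mathbf 1[f(x)\ne h_\sigma(x)].\tag{14}$$

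Let $\kappa(x,y)=x\log(x/y)-x+y$. We use the standard bounds
$$\frac{(x-y)^2}{2\max\{x,y\}}\le\kappa(x,y)\le\frac{(x-y)^2}y.$$

**Lemma 7.** *Let $t=wM$ for integers $w\ge1$ and $M\ge16$. Suppose that $d(tp+p^*)\le\frac12$, that $d(tq+q^*)\le\frac12$, and that*
$$I:=m\kappa(p^*,p)+n\kappa(q^*,q)\le\tfrac1{12}\log M.$$
*Then every learner has average excess error at least $\frac d2\min\{|p^*-q^*|,\ w|p-q|\}$.*

*Proof.* Fix a row $i$. Let $J$ be the set of $j$ for which $\hat f(x_{ij})$ equals the label of the marked points. Let $\mathbb P$ be the joint law of $\sigma$ and the data. Define $\mathbb Q$ in the same way, except that all of row $i$ has masses $(p,q)$, with $z_1$ and $z_0$ absorbing the difference.

Under $\mathbb Q$, the point $z_1$ has minority mass at least $1/2$. So it contributes at most $2(p^*-p)^2\le2\kappa(p^*,p)$ to the divergence of one minority example. The same holds for $z_0$ and the majority examples. Hence $\mathrm{KL}(\mathbb P\|\mathbb Q)\le3I\le\frac14\log M$.

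Let $E$ be the event that $\sigma_i\in J$ and $|J|\le w$. Under $\mathbb Q$ the data are independent of $\sigma_i$, so $\mathbb Q(E)\le1/M$. By the data processing inequality,
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log M}\le\frac12.$$
Outside $E$, the learner disagrees with $h_\sigma$ on the marked point or on at least $w$ unmarked points of the row. Summing (14) over the rows proves the lemma. ∎

**The term $d/m$.** Take $p=q^*=0$, $p^*=1/(2m)$, $t=1+\lceil n/m\rceil$ and $q=p^*/(t-1)$. Then $R(h_\sigma)=0$, so the construction is valid for all $\alpha,\beta$.

Fix a row $i$ and the marks in the other rows. Let $\mathbb P_j$ be the law of the data when $\sigma_i=j$. For $j\ne j'$, the laws $\mathbb P_j$ and $\mathbb P_{j'}$ agree on the event that neither $x_{ij}$ nor $x_{ij'}$ is sampled. This event has probability $(1-p^*)^m(1-q)^n\ge1/4$. Thus
$$\mathbb P_j(\hat f(x_{ij})=0)+\mathbb P_{j'}(\hat f(x_{ij})=1)\ge\tfrac14.$$
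The average error on row $i$ is $q/t$ times the sum of the left side over all ordered pairs $j\ne j'$. It is therefore at least $p^*/4$, and the total is at least $d/(8m)$.

If $u<d\Lambda/m$, then $\Lambda\le\log(e+\Lambda)$. This forces $\Lambda\le2$ and $\varepsilon_\star\lesssim d/m$, so the proof is complete in that case. Three cases remain.

**Case 1: $\ell\ge d\Lambda/m$.** The first term of (2) dominates. Set
$$w=1,\qquad M=\lceil16u/\ell\rceil,\qquad q^*=q=\frac{\ell}{80d},\qquad\gamma=\frac12\sqrt{\frac{d\Lambda}{m\ell}}\le\frac12.$$
If $\beta\le\alpha$, take $p^*=(1+\gamma)q$ and $p=(1-\gamma)q$. Otherwise exchange these two values.

The errors of $h_\sigma$ on marked points have mass at most $dq\le\ell$, and they fall on the class whose noise level is $\ell$. Its errors on the other class have mass at most $\frac32d(t+1)q\le u/2$. So Assumption 1(B) and the mass conditions of Lemma 7 hold. Moreover, $I\le8m\gamma^2q=\Lambda/40$ and $\log M\ge\Lambda$. Lemma 7 gives the lower bound $d\gamma q/2\gtrsim\sqrt{d\ell\Lambda/m}$.

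**Parameters for Cases 2 and 3.** In both cases $um/d\ge\max\{\Lambda,\ e^\Lambda-e\}$. Considering $\Lambda\le5$ and $\Lambda>5$ separately shows that $\Lambda e^{\Lambda/2}\le13um/d$. Set $M=\lceil16e^{\Lambda/2}\rceil$ and $\theta=\Lambda/(1000m)$. Then
$$d(M+1)\theta\le u/4,\qquad3m\theta\le\tfrac1{12}\log M.\tag{15}$$

**Case 2: $\alpha<d\Lambda/m\le\beta$.** Here $\varepsilon_\star\le3d\Lambda/m$. Take $w=1$, $q^*=q=\theta$, $p=2\theta$ and $p^*=0$. Then $R_1(h_\sigma)=0$, $R_0(h_\sigma)\le dM\theta\le\beta$ and $I=2m\theta$. By (15), Lemma 7 applies and gives the lower bound $d\theta/2\gtrsim d\Lambda/m$.

**Case 3: $\beta<d\Lambda/m\le\alpha$.** Take
$$w=\lceil2\rho\rceil,\qquad p^*=\frac\theta{\log(e\rho)},\qquad q=\frac{p^*}w,\qquad p=\frac q2.$$
By (15), $R_1(h_\sigma)\le dtp\le\alpha$, and the mass conditions hold for any $q^*\le q$. Since $2w\le(e\rho)^2$,
$$m\kappa(p^*,p)\le mp^*\log(2w)\le2m\theta.$$
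The choice of $q^*$ depends on which term attains the minimum in (1).

- If $\rho=n/m$, take $q^*=0$. Then $R_0(h_\sigma)=0$ and $n\kappa(0,q)=nq\le m\theta$.
- Otherwise $\rho>d\Lambda/(m\beta)$, and we take $q^*=q$. Then $R_0(h_\sigma)=dq\le d\theta/\rho\le\beta$ and $\kappa(q^*,q)=0$.

Either way $I\le3m\theta$, and Lemma 7 gives the lower bound $dp^*/4\gtrsim d\Lambda/(m\log(e\rho))$. By (3), the larger of this bound and $d/(8m)$ is at least $c\,\varepsilon_\star$.

**Halfspaces.** Let $d\ge5$ and $k=\lfloor(d-1)/2\rfloor-1\ge d/6$. Use the constructions above with $k$ rows, and place all points on the curve $\xi\mapsto(\xi,\xi^2,\dots,\xi^{d-1})$. Any $k+1$ of the points, with parameters $\xi_i$, are strictly separated from the rest by the halfspace $\prod_i(\xi-\xi_i)^2\le\eta$ for small $\eta>0$. Each $h_\sigma$ or its complement has exactly $k+1$ points, so every $h_\sigma$ is realized by a halfspace.

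Replacing $d$ by $k$ in (1) does not decrease $\Lambda$, and increases it by a factor of at most $d/k$. So it does not increase $\rho$. Hence it decreases $\varepsilon_\star$ by a factor of at most $6$. ∎

## Appendix D: Proof of Proposition 2

Let $k=d-2$, and let $e_1,\dots,e_{k+1}$ be the standard basis of $\mathbb R^{d-1}$. Put $\gamma=\sqrt{k/(6m\alpha)}\le1/2$. Let $P_0$ be the point mass at the origin. For a uniformly random $\sigma\in\{\pm1\}^k$, set
$$P_1(\pm\sigma_ie_i)=\frac{(1\pm\gamma)\alpha}{2k}\quad(i\in[k]),\qquad P_1(e_{k+1})=1-\alpha.$$
The halfspace $h_\sigma=\{x:\sum_{i\le k}\sigma_ix_i+x_{k+1}\ge1/2\}$ has $R_0(h_\sigma)=0$ and $R_1(h_\sigma)\le\alpha/2$.

Given the output halfspace $\hat f$, put $\hat\sigma_i=1$ if $e_i\in\hat f$, and $\hat\sigma_i=-1$ otherwise. If $\hat f$ contains the origin, its excess error is at least $1/2\ge\gamma\alpha$. If not, convexity implies that it contains at most one of $\pm e_i$ for each $i$. It then does no better than $h_\sigma$ on any such pair or on $e_{k+1}$, and it loses at least $\gamma\alpha/k$ on each pair with $\hat\sigma_i\ne\sigma_i$. In both cases,
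$$R(\hat f)-R(h_\sigma)\ge\frac{\gamma\alpha}k\,\big|\{i:\hat\sigma_i\ne\sigma_i\}\big|.$$

Flipping $\sigma_i$ changes the law of the data by a Kullback–Leibler divergence of
$$\frac{m\alpha\gamma}k\log\frac{1+\gamma}{1-\gamma}\le\frac{3m\alpha\gamma^2}k=\frac12.$$
By Pinsker's inequality, each $\hat\sigma_i$ is wrong with probability at least $1/4$. The average excess error is therefore at least $\gamma\alpha/4\gtrsim\sqrt{d\alpha/m}$. ∎
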